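\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{On the dynamical equivalence of Hopfield Networks\\ and Hybrid Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Hybrid Boltzmann Machine, with $N$ binary visible units and $P$ Gaussian hidden units, has the same visible equilibrium as a Hopfield network storing $P$ patterns.
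We extend this equivalence to the dynamics.
The errors depend on two numbers only, the norm $\lambda$ of the coupling matrix and its largest diagonal entry $\delta$, both multiplied by the inverse temperature.

In the limit of frequent visible updates the hidden layer is a diffusion in $P$ dimensions.
As $\lambda\delta\to0$, its semigroup is intertwined with the heat-bath dynamics of the network up to an $L^2$ error $O(\sqrt{\lambda\delta})$, uniformly in time.
In the same limit, corresponding relaxation rates of the two systems, capped at the update rate of one neuron, have ratio tending to one, however small these rates are.
At any fixed positive temperature, this covers $P=o(N)$ random binary patterns and $P=o(\sqrt N)$ arbitrary binary patterns.

For bounded $\lambda$, which includes random patterns at high storage, the machine with any fixed update interval has the same capped relaxation rates and the same rate of entropy decay as the network, up to factors independent of $N$ and $P$.
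As a consequence, for every Ising model with bounded local fields, the modified and the standard logarithmic Sobolev inequalities are equivalent with no loss in the number of spins.
\end{abstract}

\section{Introduction}

An associative memory works out of equilibrium.
A Hopfield network \cite{hopfield} is prepared near a stored pattern, settles in the corresponding valley of the free energy, and stays there until thermal noise carries it elsewhere.
The equilibrium distribution tells which valleys exist \cite{ags}, and the limiting free energy has recently been determined \cite{ccm,abc}.
How fast the network settles and how long it remembers depend also on the update rule.

Barra, Bernacchia, Santucci and Contucci \cite{bbsc} showed that the equilibrium of the network is the visible marginal of a Hybrid Boltzmann Machine (HBM), in which binary neurons interact only through a layer of Ornstein--Uhlenbeck units.
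They proposed to simulate the dynamics of the network with this machine, which needs $NP$ synapses and updates all neurons at once, and they tested its retrieval numerically.
A related sampler appears in \cite{ms}.
Their derivation, however, concerns the stationary law, and two Markov processes with the same stationary law can have very different time scales.
Our purpose is to determine in which sense the machine does reproduce the dynamics.

The comparisons known to us go in one direction, from the hidden layer to the spins.
Bauerschmidt and Bodineau \cite{bb} derived a logarithmic Sobolev inequality for the spins from one for the hidden units, at temperatures where the law of the latter is log-concave.
Related decompositions underlie \cite{ekz,ce}, and samplers based on the hidden layer are analyzed in \cite{klr,clyz}.
Faithful parallel simulation is known under a bound of Dobrushin type \cite{ly}, which fails for random patterns when $P\to\infty$, and Lee \cite{lee} compared single-spin updates with updates of random blocks.
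At low temperature, sharp metastable time scales of disordered mean-field models have been obtained by lumping the spins into finitely many classes \cite{begk}, or by a delicate coarse graining when this is impossible \cite{bbi}.
Both methods need an order parameter of fixed dimension and a description of the saddle points.

Here we compare the two dynamics directly, with no information on the landscape.
The result is sharpest when the visible layer is refreshed much faster than the hidden layer moves, which is the opposite of the regime assumed in \cite{bbsc}.
The error is then governed by an explicit number $\eps$.
For random binary patterns at inverse temperature $\beta$ and small load $\alpha=P/N$, one has $\eps\simeq3\beta\sqrt\alpha$, whatever the size of the system.
We prove that the two evolution operators are intertwined within $\eps/2$ at all times (Theorem \ref{th:evol}).
We also prove that the $k$-th relaxation rates, capped at the update rate of one neuron, have ratio tending to one as $\eps\to0$, uniformly in $k$ (Theorem \ref{th:spec}).
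The error is relative, so exponentially small rates are matched together with their prefactors.

When $\eps$ is not small, or the visible units are updated at a fixed positive interval, the equivalence survives up to factors that depend only on the norm of the couplings and on the interval.
This holds for the capped spectrum (Theorems \ref{th:spec} and \ref{th:par}) and for the decay of entropy (Theorem \ref{th:ent}).
Examples show that such factors cannot be avoided.

The last result has a consequence in which no hidden unit appears.
For spin systems the logarithmic Sobolev inequality implies approximate tensorization of entropy, which implies the modified logarithmic Sobolev inequality \cite{cmt}.
On lattices, converses are available when the inequalities hold uniformly over volumes and boundary conditions \cite{sz}.
For a single measure, the general converse of Salez, Tikhomirov and Youssef \cite{sty} loses a factor $\log N$.
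Going to the hidden layer and back removes this factor for all Ising models with bounded local fields (Corollary \ref{cor:lsi}).

The main tool is an approximate version of the intertwining of Markov processes \cite{rp}.
Passing from one layer to the other involves, for each neuron, either an arithmetic or a harmonic average of nearby Gaussian densities.
The two averages are close, and the $N$ resulting errors add up in a way controlled by the norm of the couplings.

\section{Dynamical equivalence of HBM and Hopfield networks}

The state of the HBM is a pair $(\sigma,z)\in\{-1,1\}^N\times\R^P$.
The visible unit $i$ has a vector of synaptic weights $\xi_i\in\R^P$ and an external field $h_i\in\R$.
These are arbitrary, except that the weights are not all zero, and they include the inverse temperature.
The joint equilibrium is
\begin{equation}\label{joint}
\pi(\sigma,z)\propto\exp\Big(-\frac12|z|^2+\sum_i\sigma_i(\xi_i\cdot z+h_i)\Big).
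\end{equation}
Expectations refer to $\pi$ unless stated otherwise, and $g$ denotes an independent standard Gaussian vector in $\R^P$.
Given $\sigma$, the hidden layer is distributed as $x(\sigma)+g$, where $x(\sigma)=\sum_i\sigma_i\xi_i$ collects the overlaps with the patterns.
Given $z$, the visible units are independent with means $m_i(z)=\tanh(\xi_i\cdot z+h_i)$.
We write $\nu$ for the law of $z$ and $\mu$ for the law of $\sigma$, which is the Hopfield distribution with couplings $\xi_i\cdot\xi_j$.

All our estimates are expressed through
\begin{equation}\label{param}
\lambda=\Big\|\sum_i\xi_i\xi_i^{T}\Big\|,\qquad
\delta=\max_i|\xi_i|^2,\qquad
\Lambda=\lambda\,\frac{e^{4\delta}-1}{4\delta},\qquad
\eps=3\sqrt{\delta\Lambda}.
\end{equation}
Thus $\lambda$ is the operator norm of the matrix $(\xi_i\cdot\xi_j)$, and $\delta\le\lambda$ is its largest diagonal entry.
If $\lambda\delta\to0$, then $\eps\sim3\sqrt{\lambda\delta}$.

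In the standard model the entries of $\xi_i$ are $\pm\sqrt{\beta/N}$, so that $\delta=\beta P/N$ and $\lambda\le\beta P$.
At fixed $\beta$ we therefore have $\eps\to0$ for any $P=o(\sqrt N)$ patterns, however correlated.
If the signs are independent and uniform and $P/N\to\alpha\ge0$, then $\lambda\to\beta(1+\sqrt\alpha)^2$ in probability \cite{bs}.
In this case $\eps$ stays bounded at every load, and it vanishes for $P=o(N)$.

We now define the dynamics.
In the \emph{network}, each neuron is resampled at rate one from its conditional law under $\mu$, given the remaining neurons $\sigma_{-i}$.
Let $p_i$ and $q_i$ be the conditional probabilities of $+1$ and $-1$, and let $\Delta_if$ be the value of $f$ at $\sigma_i=1$ minus its value at $\sigma_i=-1$.
The generator $-\cA$ is self-adjoint in $L^2(\mu)$, with Dirichlet form
\begin{equation}
\cE(f,f')=\langle f,\cA f'\rangle=\sum_i\E\big[p_iq_i\,\Delta_if\,\Delta_if'\big].
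\end{equation}

In the \emph{machine} of \cite{bbsc}, the hidden units obey $dz=(x(\sigma)-z)\,dt+\sqrt2\,dB$, where $B$ is a Brownian motion.
At intervals of length $\tau$, all visible units are redrawn from $\pi(\cdot\,|z)$.
One cycle acts on functions of the hidden layer through the operator $M_\tau$ given by
\begin{equation}\label{cycle}
M_\tau F=\E[O_\tau F\,|\,z],\qquad
O_\tau F(\sigma,z)=\E_g\,F\big(e^{-\tau}z+(1-e^{-\tau})x(\sigma)+\sqrt{1-e^{-2\tau}}\,g\big).
\end{equation}
For each $\sigma$, $O_\tau$ is an Ornstein--Uhlenbeck semigroup.
Hence $M_\tau$ is a compact, self-adjoint, nonnegative contraction of $L^2(\nu)$.
We allow $\tau=\infty$, which is alternate Gibbs sampling of the two layers.

As $\tau\to0$ the hidden layer feels only the mean visible activity, and follows the \emph{hidden diffusion}
\begin{equation}\label{diff}
dz=\Big(\sum_i\xi_i\,m_i(z)-z\Big)dt+\sqrt2\,dB .
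\end{equation}
Its generator $-\cB$ is self-adjoint in $L^2(\nu)$, with Dirichlet form $\cD(F,F')=\int\nabla F\cdot\nabla F'\,d\nu$ on $H^1(\nu)$.
Indeed $(F-M_\tau F)/\tau\to\cB F$ on the core $C_c^\infty$, so $M_\tau^{\lfloor t/\tau\rfloor}\to e^{-t\cB}$ strongly by Chernoff's product formula.
The visible layer at time $t$ is a sample of $\pi(\cdot\,|z_t)$.

The two layers are linked by the mutually adjoint contractions
\[
KF=\E[F\,|\,\sigma],\qquad K^*f=\E[f\,|\,z].
\]
If the hidden layer has law $F\nu$, the visible layer drawn from it has law $(KF)\mu$.
If the network has law $f\mu$, then $x(\sigma)+g$ has law $(K^*f)\nu$.
An exact equivalence of the dynamics would read $\cA K=K\cB$.
The following lemma, proved in Appendix 1, measures the defect in this identity.

\begin{lemma}\label{lem:main}
There is a bilinear form $\cR(f,V)$, defined for functions $f$ of $\sigma$ and vector fields $V\in L^2(\nu;\R^P)$, such that for all $F\in H^1(\nu)$
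\begin{equation}\label{inter}
\cE(f,KF)=\cD(K^*f,F)+\cR(f,\nabla F).
\end{equation}
It satisfies
\begin{align}
\cR(f,V)^2&\le\eps^2\,\cE(f,f)\int|V|^2\,d\nu,\label{R1}\\
\cR(f,V)^2&\le2\eps^2\,\cE(f,\log f)\int|V|^2\,K^*f\,d\nu\qquad\text{if }f>0.\label{R2}
\end{align}
\end{lemma}

The defect is bounded by dissipation rates, which have a finite integral over time.
For this reason it does not accumulate, even over exponentially long times.
We denote relative entropy by $\KL$.

\begin{theorem}\label{th:evol}
For all weights and fields, and every $t\ge0$,
\begin{equation}\label{semi}
\big\|e^{-t\cA}K-Ke^{-t\cB}\big\|_{L^2(\nu)\to L^2(\mu)}\le\frac\eps2 .
\end{equation}
Moreover, start the network from any law $\mu_0$, and the diffusion (\ref{diff}) from $z_0=x(\sigma_0)+g$.
Then, for every $t\ge0$,
\begin{equation}\label{kl}
\KL\big(\mathrm{Law}(x(\sigma_t)+g)\,\big\|\,\mathrm{Law}(z_t)\big)\le\frac{\eps^2}{2}\,\KL(\mu_0\|\mu).
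\end{equation}
\end{theorem}

\begin{proof}
Put $f_s=e^{-s\cA}f$ and $F_s=e^{-s\cB}F$.
By (\ref{inter}), the derivative of $\langle f_{t-s},KF_s\rangle$ with respect to $s$ is $\cR(f_{t-s},\nabla F_s)$.
We have $\int_0^\infty\cE(f_s,f_s)\,ds\le\|f\|^2/2$, and similarly for $F$.
Thus (\ref{R1}) and the Cauchy--Schwarz inequality give
\[
|\langle f,KF_t\rangle-\langle f_t,KF\rangle|\le\frac\eps2\,\|f\|\,\|F\|,
\]
which is (\ref{semi}).

For (\ref{kl}) we use the relative entropy method \cite{yau}.
Write $\mu_0=f\mu$ and assume first that $f>0$.
The two laws in (\ref{kl}) have densities $\Phi_t=K^*f_t$ and $\Psi_t=e^{-t\cB}K^*f$ with respect to $\nu$.
They coincide at $t=0$, belong to $H^1(\nu)$, take values between $\min f$ and $\max f$, and are differentiable in $L^2(\nu)$ for $t>0$.
With $\varphi=\log(\Phi_t/\Psi_t)$,
\begin{align*}
\frac{d}{dt}\int\Phi_t\,\varphi\,d\nu
&=-\cE(f_t,K\varphi)+\cD(\Psi_t,e^\varphi)\\
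&=-\int|\nabla\varphi|^2\,\Phi_t\,d\nu-\cR(f_t,\nabla\varphi)
\ \le\ \frac{\eps^2}{2}\,\cE(f_t,\log f_t).
\end{align*}
Here we used (\ref{inter}), then (\ref{R2}) and the inequality $\sqrt{uv}-v\le u/4$.
Since $\cE(f_t,\log f_t)=-\frac d{dt}\KL(f_t\mu\|\mu)$, integration gives (\ref{kl}).
A general $\mu_0$ is a limit of positive laws, and $\KL$ is lower semicontinuous.
\end{proof}

To interpret (\ref{semi}), start the hidden diffusion from a law $F\nu$, and start the network from the visible layer that this produces.
At every later time, the joint laws of all $N$ neurons in the two systems are within $\eps\|F\|/4$ in total variation.
At high storage a memory may carry an exponentially small equilibrium weight, and then $\|F\|$ is large.
The probability of still recalling that memory is nevertheless reproduced, provided that the two layers agree on whether it is being recalled.

\begin{corollary}\label{cor:forget}
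Let $S\subset\{-1,1\}^N$ and $S'\subset\R^P$ be sets of positive probability with
$\pi(S\times S')\ge(1-\eta)\max(\mu(S),\nu(S'))$.
Start the network from $\mu(\cdot\,|S)$ and the hidden diffusion from $\nu(\cdot\,|S')$.
Then, for every $t\ge0$,
\[
\big|\Pr(\sigma_t\in S)-\Pr(z_t\in S')\big|\le\frac\eps2+3\sqrt\eta .
\]
\end{corollary}

\begin{proof}
The unit vectors $f=\mathbf 1_S/\sqrt{\mu(S)}$ and $F=\mathbf 1_{S'}/\sqrt{\nu(S')}$ are within $\sqrt{2\eta}$ of each other in $L^2(\pi)$.
The same bound then holds for $\|f-KF\|$ and $\|K^*f-F\|$.
The two probabilities equal $\langle f,e^{-t\cA}f\rangle$ and $\langle F,e^{-t\cB}F\rangle$.
They are within $\sqrt{2\eta}$ of $\langle f,e^{-t\cA}KF\rangle$ and $\langle f,Ke^{-t\cB}F\rangle$ respectively, and (\ref{semi}) concludes the proof.
\end{proof}

\section{Relaxation theory of HBM}

The time scales of a reversible process are the inverses of the eigenvalues of its generator.
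We denote those of $\cA$ by $0=a_0<a_1\le a_2\le\dots$, counted with multiplicity, and we set $a_k=\infty$ for $k\ge2^N$.
The potential $-\log\nu$ differs from $|z|^2/2$ by a function with bounded first and second derivatives.
Hence $\cB$ has a discrete spectrum $0=b_0<b_1\le b_2\le\dots$.

Only rates below the update rate of one neuron can be expected to match.
With vanishing weights, for instance, the eigenvalue $1$ has multiplicity $N$ for the network and $P$ for the diffusion.
We therefore introduce the capped rates
\[
\hat a_k=\min(a_k,1),\qquad \hat b_k=\min(b_k,1).
\]
The cap does not affect the spectral gaps, because testing with one coordinate gives $a_1\le1$ and $b_1\le1$.

A slowly relaxing observable loses little of its norm when it is transferred to the other layer:
\begin{align}
\|F\|^2-\|KF\|^2&=\E\Var(F|\sigma)\le\cD(F,F),\label{loss1}\\
\|f\|^2-\|K^*f\|^2&=\E\Var(f|z)\le\sum_i\E\Var(f|z,\sigma_{-i})\le\cE(f,f).\label{loss2}
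\end{align}
The first line is the Gaussian Poincar\'e inequality.
The second uses the Efron--Stein inequality for the product measure $\pi(\cdot\,|z)$, and the fact that conditioning on $z$ lowers the mean conditional variance.
For these and the other standard functional inequalities used below we refer to \cite{bgl}.

\subsection{Matching of the relaxation rates}

\begin{theorem}\label{th:spec}
For all weights and fields, and every $k\ge1$ such that $\min(a_k,b_k)<1$, the rate $a_k$ is finite and
\begin{equation}\label{rel}
\frac{|a_k-b_k|}{\sqrt{a_kb_k}}\le\frac{\eps}{\sqrt{1-\min(a_k,b_k)}} .
\end{equation}
Consequently, for every $k\ge1$ the ratio $r_k=\max(\hat a_k/\hat b_k,\ \hat b_k/\hat a_k)$ satisfies
\begin{equation}\label{ratio}
(r_k-1)^3\le\eps^2\,r_k^2 .
\end{equation}
In particular $r_k\le3+\eps^2$ always, and $\sup_kr_k\to1$ as $\eps\to0$.
\end{theorem}

\begin{proof}
The argument is a relative form of the Davis--Kahan estimate \cite{dk,li}.
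Write $a=a_k$ and $b=b_k$, and suppose that $b<1$ and $a>b$.
Let $X$ be the span of the eigenfunctions of $\cB$ with index at most $k$.
Let $Y$ be the span of the eigenfunctions of $\cA$ with index at least $k$.

By (\ref{loss1}), $\|KF\|^2\ge(1-b)\|F\|^2$ for $F\in X$.
Hence $KX$ has dimension $k+1$, so $a$ is finite, and $KX$ contains a nonzero vector of $Y$, which has codimension $k$.
It follows that
\[
y:=\sup\big\{\langle f,KF\rangle:\ f\in Y,\ F\in X,\ \|f\|=\|F\|=1\big\}\ \ge\ \sqrt{1-b}.
\]
For $f$ and $F$ as in this supremum, put $f'=\cA^{-1}f\in Y$.
Then $\|f'\|\le1/a$ and $\cE(f',f')\le1/a$, while $\cB F\in X$, $\|\cB F\|\le b$ and $\cD(F,F)\le b$.
By Lemma \ref{lem:main},
\[
\langle f,KF\rangle=\cE(f',KF)=\langle f',K\cB F\rangle+\cR(f',\nabla F)\le y\,\frac ba+\eps\sqrt{\frac ba}.
\]
Thus $y(1-b/a)\le\eps\sqrt{b/a}$, which gives (\ref{rel}).
If instead $a<1$ and $b>a$, we exchange the roles of the two layers and use $K^*$ and (\ref{loss2}).

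For (\ref{ratio}) we may assume $r_k>1$, so that $\min(a_k,b_k)\le1/r_k<1$.
The left side of (\ref{rel}) is then at least $(r_k-1)/\sqrt{r_k}$, and the right side is at most $\eps/\sqrt{1-1/r_k}$.
Squaring gives (\ref{ratio}).
Finally, $(r-1)^3/r^2\ge r-3$ for $r\ge1$.
\end{proof}

For $P=o(N)$ random binary patterns at fixed $\beta$, the relaxation time of the network is therefore $1+o(1)$ times that of the diffusion (\ref{diff}), in probability.
The same holds for every other time scale longer than one sweep.
At a small positive load the agreement is within $1+O(\beta\sqrt\alpha)$ for all rates below $1/2$, uniformly in $N$.
This includes temperatures below the critical line $\beta(1+\sqrt\alpha)=1$, and no hypothesis on replica symmetry is involved.

\subsection{Synchronous updates at finite intervals}

We return to the machine with a positive interval $\tau$.
Here we need inequalities in the direction opposite to (\ref{loss1}), which say that averaging over the hidden layer produces a smooth function of the neurons.
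We write $\Ent F=\E F\log F-\E F\log\E F$, and we define $\Ent(F|\sigma)$ in the same way with conditional expectations.
The next lemma is proved in Appendix 2.

\begin{lemma}\label{lem:smooth}
Let $\Gamma=16\lambda e^{6\delta}$. For $F\in L^2(\nu)$,
\begin{align}
\cE(KF,KF)&\le\Lambda\,\E\Var(F|\sigma),\label{S1}\\
\cE(KF,\log KF)&\le\Gamma\,\E\Ent(F|\sigma)\qquad\text{if }F>0.\label{S2}
\end{align}
Both bounds remain true if $\mu$ is replaced by any positive probability measure on $\{-1,1\}^N$, with $z=x(\sigma)+g$ and with $\cE$ the heat-bath form of that measure.
\end{lemma}

Let $0=c_0(\tau)\le c_1(\tau)\le\dots\le1$ be the eigenvalues of $1-M_\tau$.
Thus $c_k(\tau)$ is the fraction of the $k$-th mode that is lost in one cycle.

\begin{theorem}\label{th:par}
For all weights and fields, all $0<\tau\le\infty$ and all $k\ge1$,
\begin{equation}\label{par}
\frac{1-e^{-\tau}}{1+\Lambda}\;\hat a_k\ \le\ c_k(\tau)\ \le\ \hat a_k .
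\end{equation}
\end{theorem}

\begin{proof}
For fixed $\sigma$, the spectrum of $O_\tau$ on centered functions lies in $[0,e^{-\tau}]$.
Hence $\langle F,(1-M_\tau)F\rangle$ lies between $(1-e^{-\tau})\E\Var(F|\sigma)$ and $\E\Var(F|\sigma)$.
By the min-max principle it is enough to treat $\tau=\infty$, where $M_\infty=K^*K$.

The nonzero eigenvalues of $K^*K$ and $KK^*$ coincide, so (\ref{loss2}) gives the upper bound.
For the lower bound we may assume $c=c_k(\infty)<1$.
On the span of the first $k+1$ eigenfunctions of $1-M_\infty$ we have $\|KF\|^2\ge(1-c)\|F\|^2$, and $\cE(KF,KF)\le\Lambda c\|F\|^2$ by (\ref{S1}).
Therefore $a_k\le\Lambda c/(1-c)$, which means $c\ge a_k/(\Lambda+a_k)\ge\hat a_k/(1+\Lambda)$.
\end{proof}

For bounded $\lambda$ and fixed $\tau$, one synchronous cycle is thus worth a fixed fraction of a sweep of $N$ sequential updates.
The upper bound for $k=1$ is the known direction \cite{ce}.
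Appendix 3 shows that the factor $1+\Lambda$ has essentially the right form.
It must grow exponentially with $\delta$, and even as $\delta\to0$ it must be at least of order $\lambda/\log\lambda$.
In particular the machine with long intervals does not enjoy the exact matching of Theorem \ref{th:spec}.

\subsection{Entropy decay and logarithmic Sobolev inequalities}

Far from equilibrium, relaxation is measured by entropy.
We define four times as the smallest constants for which the following inequalities hold for all positive functions:
\begin{align*}
\Ent f&\le t_{\rm net}\,\cE(f,\log f), &
\Ent f&\le t_{\rm ten}\sum_i\E\Ent(f|\sigma_{-i}),\\
\Ent F&\le t_{\rm dif}\,\cD(F,\log F), &
\Ent F&\le t_{\rm blk}\,\E\Ent(F|\sigma).
\end{align*}
As usual, it suffices to consider smooth $F$ with bounded gradient and values between two positive constants.
The first inequality is the modified logarithmic Sobolev inequality, which says that the relative entropy of the network decays at least as fast as $e^{-t/t_{\rm net}}$.
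The second is approximate tensorization, and the third is the logarithmic Sobolev inequality of the hidden diffusion.
The fourth controls the machine.
We denote by $\kappa_\tau$ the largest number such that $\Ent M_\tau F\le(1-\kappa_\tau)\Ent F$ for all positive $F$.

\begin{theorem}\label{th:ent}
For all weights and fields, and all $0<\tau\le\infty$,
\begin{gather}
t_{\rm net}\le t_{\rm ten}\le1+2\lambda\,t_{\rm dif},\qquad
2\,t_{\rm dif}\le t_{\rm blk}\le1+\Gamma\,t_{\rm net},\label{loop}\\
1-e^{-2\tau}\le\kappa_\tau\,t_{\rm blk}\le1+\Gamma .\label{kappa}
\end{gather}
Hence the four times agree up to factors depending only on $\lambda$.
They agree with $1/\kappa_\tau$ up to factors depending only on $\lambda$ and $\tau$.
\end{theorem}

\begin{proof}
Jensen's inequality gives $\Ent f\le\Cov(f,\log f)$ under any measure, so $t_{\rm net}\le t_{\rm ten}$.
The Gaussian logarithmic Sobolev inequality gives $\E\Ent(F|\sigma)\le\cD(F,\log F)/2$, so $2t_{\rm dif}\le t_{\rm blk}$.
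By (\ref{S2}),
\[
\Ent F=\E\Ent(F|\sigma)+\Ent KF\le(1+\Gamma t_{\rm net})\,\E\Ent(F|\sigma).
\]

The remaining inequality in (\ref{loop}) follows the scheme of \cite{bb}.
Let $m_i^f(z)$ be the mean of $\sigma_i$ under the measure proportional to $f\,\pi(\cdot\,|z)$.
The relative entropy of this measure with respect to $\pi(\cdot\,|z)$ is $\Ent(f|z)/K^*f$.
Since $\pi(\cdot\,|z)$ is a product, this dominates the sum of the relative entropies of the marginals.
Pinsker's inequality then gives
\[
\sum_i(m_i^f-m_i)^2\le\frac{2\Ent(f|z)}{K^*f}.
\]
As $\nabla\log K^*f=\sum_i\xi_i(m_i^f-m_i)$, we obtain $\cD(K^*f,\log K^*f)\le2\lambda\,\E\Ent(f|z)$, and so
\[
\Ent f=\E\Ent(f|z)+\Ent K^*f\le(1+2\lambda t_{\rm dif})\,\E\Ent(f|z).
\]
Entropy tensorizes under a product measure and is concave in the measure.
Therefore $\E\Ent(f|z)\le\sum_i\E\Ent(f|z,\sigma_{-i})\le\sum_i\E\Ent(f|\sigma_{-i})$, which completes (\ref{loop}).

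For (\ref{kappa}), put $H=O_\tau F$.
Then $\E[H|\sigma]=KF$ and $\E[H|z]=M_\tau F$, so the entropy lost in one cycle is $L_1+L_2$, where
\[
L_1=\Ent F-\Ent H=\E\Ent(F|\sigma)-\E\Ent(H|\sigma),\qquad L_2=\E\Ent(H|z)\ge0.
\]
The Ornstein--Uhlenbeck semigroup contracts entropy by the factor $e^{-2\tau}$.
Hence $L_1$ lies between $(1-e^{-2\tau})\E\Ent(F|\sigma)$ and $\E\Ent(F|\sigma)$, and it remains to show that $L_2\le\Gamma L_1$.

Fix $z$.
By (\ref{cycle}), $H(\sigma,z)=\E_g\tilde F(\rho\,x(\sigma)+g)$, where
\[
\tilde F(y)=F\big(e^{-\tau}z+\sqrt{1-e^{-2\tau}}\,y\big),\qquad \rho=\frac{1-e^{-\tau}}{\sqrt{1-e^{-2\tau}}}\le1 .
\]
We apply (\ref{S2}) with the weights $\rho\,\xi_i$ to the product measure $\pi(\cdot\,|z)$, whose own constant $t_{\rm net}$ is at most one.
Averaging over $z$ yields $L_2\le\Gamma\,\E\Ent(F(z')|\sigma,z)$, where $z'$ is the hidden state at the end of the cycle.
Since $z'$ has law $\nu$, the last expectation equals $L_1$.

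Finally, linearization around constants gives $t_{\rm net}\ge1/(2a_1)\ge1/2$ and $t_{\rm dif}\ge1/(2b_1)\ge1/2$.
The additive terms in (\ref{loop}) can therefore be absorbed into the factors.
\end{proof}

Every Ising model is a Hopfield network, because a constant may be added to the diagonal of its couplings.
The loop (\ref{loop}) therefore gives a statement about spins alone.
Let $t_{\rm LS}$ be the smallest constant in the standard logarithmic Sobolev inequality $\Ent f\le t_{\rm LS}\,\cE(\sqrt f,\sqrt f)$.

\begin{corollary}\label{cor:lsi}
Let $\mu(\sigma)\propto\exp(\frac12\sigma\cdot J\sigma+h\cdot\sigma)$, where $J$ is symmetric with zero diagonal, and put $\lambda=\lambda_{\max}(J)-\lambda_{\min}(J)$.
Then
\[
t_{\rm net}\le t_{\rm ten}\le\big(2+2\lambda+16\lambda^2e^{6\lambda}\big)\,t_{\rm net}.
\]
If in addition $\sum_j|J_{ij}|+|h_i|\le D$ for all $i$, then
\[
4\,t_{\rm net}\le t_{\rm LS}\le C(D)\,t_{\rm net},
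\]
where $C(D)$ depends on $D$ only.
\end{corollary}

\begin{proof}
If $J=0$, then $t_{\rm ten}\le1\le2t_{\rm net}$.
Otherwise $J-\lambda_{\min}(J)I$ is the Gram matrix of vectors $\xi_i\in\R^N$, with norm $\lambda$ and with $\delta\le\lambda$.
By (\ref{loop}), $t_{\rm ten}\le1+\lambda+\lambda\Gamma t_{\rm net}$, and the first claim follows from $t_{\rm net}\ge1/2$.

For one spin in a field $u$, the two-point inequality \cite{dsc} reads $\Ent f\le(2u/\tanh u)\Var\sqrt f$.
Since $u/\tanh u\le1+|u|$, we get $t_{\rm LS}\le2(1+D)\,t_{\rm ten}$.
Together with $\lambda\le2D$ this gives the upper bound.
The lower bound follows from $\cE(f,\log f)\ge4\,\cE(\sqrt f,\sqrt f)$.
\end{proof}

The corollary concerns a single measure, and assumes nothing about its conditionings or about other external fields.
The first part applies to dense spin glasses with couplings of bounded norm.
The second applies to graphs of bounded degree with bounded couplings and fields, at any fixed temperature.

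\subsection{Interacting hidden layers}

In \cite{bbsc} the hidden units are also allowed to interact.
This replaces $|z|^2$ in (\ref{joint}) by $z\cdot(I-W)z$, where $W$ is symmetric, and adds the drift $Wz$ to (\ref{diff}).
Assume $w=\|W\|<1$.
In the variable $y=(I-W)^{1/2}z$ the equilibrium has the form (\ref{joint}), with weights $(I-W)^{-1/2}\xi_i$.
The corresponding network has couplings $\xi_i\cdot(I-W)^{-1}\xi_j$, and its parameters are at most $\lambda/(1-w)$ and $\delta/(1-w)$.

Since $|\nabla_zF|^2=\nabla_yF\cdot(I-W)\nabla_yF$, the min-max principle places the $k$-th rate of the interacting diffusion between $(1-w)b_k$ and $(1+w)b_k$, where $b_k$ is computed with the new weights.
Theorem \ref{th:spec} thus extends to interacting hidden layers, with these additional factors.

\section{Conclusions}

The correspondence between Hopfield networks and Hybrid Boltzmann Machines extends beyond equilibrium.
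When $\lambda\delta\to0$, the machine in the limit of frequent visible updates reproduces every relaxation rate of the network below the single-neuron rate, with vanishing relative error.
The computation of long time scales, prefactors included, is thereby reduced from a chain on $2^N$ states to the diffusion (\ref{diff}) in $P$ dimensions.
For bounded $\lambda$, and so for random patterns at any fixed load and temperature, the network and the machine have the same capped rates and the same entropy decay up to factors independent of their size.

The equivalence has limits.
It concerns laws at given times and rates of relaxation, and we make no claim about whole trajectories or about the ratio of worst-case mixing times in total variation.
The constants deteriorate exponentially in $\delta=\beta P/N$, as they must for general weights, so zero temperature is not covered.
We do not know whether $\delta\to0$ alone suffices for the exact matching of rates.
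A positive answer would extend it to any $o(N)$ binary patterns, however correlated.

\section*{Appendix 1}

In this appendix we prove Lemma \ref{lem:main}.
Fix $i$ and $\sigma_{-i}$, and write $p=p_i$, $q=q_i$.
For $s\in[-1,1]$, let $\gamma_s$ be the Gaussian density with identity covariance and mean $s\,\xi_i+\sum_{j\ne i}\sigma_j\xi_j$, and put $\gamma_\pm=\gamma_{\pm1}$.
Given $\sigma_{-i}$, the hidden layer has density $p\gamma_++q\gamma_-$.
We introduce the two averages
\[
\bar\gamma=\frac12\int_{-1}^1\gamma_s\,ds,\qquad
\tilde\gamma=\frac{\gamma_+\gamma_-}{p\gamma_++q\gamma_-}=\Big(\frac q{\gamma_+}+\frac p{\gamma_-}\Big)^{-1}.
\]

Let $F\in C_c^\infty$.
Moving the mean of the Gaussian along the segment gives $\Delta_iKF=2\int(\xi_i\cdot\nabla F)\,\bar\gamma\,dz$, and so
\begin{equation}\label{A1}
\cE(f,KF)=\sum_i\E\Big[p_iq_i\,\Delta_if\cdot2\int(\xi_i\cdot\nabla F)\,\bar\gamma\,dz\Big].
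\end{equation}
On the other hand, the visible units are independent given $z$, so
\[
\nabla K^*f=\sum_i\xi_i\Cov(\sigma_i,f\,|\,z)=\frac12\sum_i\xi_i\,(1-m_i^2)\,\E[\Delta_if\,|\,z].
\]
It follows that $\cD(K^*f,F)=\frac12\sum_i\E[\Delta_if\,(1-m_i^2)\,\xi_i\cdot\nabla F]$.
In the $i$-th term we condition on $\sigma_{-i}$.
Bayes' rule gives $(1+m_i)/2=p\gamma_+/(p\gamma_++q\gamma_-)$, whence $(1-m_i^2)(p\gamma_++q\gamma_-)=4pq\,\tilde\gamma$ and
\begin{equation}\label{A2}
\cD(K^*f,F)=\sum_i\E\Big[p_iq_i\,\Delta_if\cdot2\int(\xi_i\cdot\nabla F)\,\tilde\gamma\,dz\Big].
\end{equation}
Comparing (\ref{A1}) with (\ref{A2}), we obtain (\ref{inter}) with
\[
\cR(f,V)=\sum_i\E\big[p_iq_i\,\Delta_if\;e_i\big],\qquad
e_i=2\int(\xi_i\cdot V)(\bar\gamma-\tilde\gamma)\,dz .
\]

To estimate $e_i$ we use the norm $\|u\|_+^2=\int u^2/\gamma_+$.
A Gaussian integral and the convexity of the exponential give
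\[
\|\gamma_s-\gamma_+\|_+^2=e^{(1-s)^2|\xi_i|^2}-1\le\Big(\frac{1-s}2\Big)^2(e^{4\delta}-1).
\]
Taking square roots and averaging over $s$, we find $\|\bar\gamma-\gamma_+\|_+\le\frac12(e^{4\delta}-1)^{1/2}$.
The harmonic mean $\tilde\gamma$ lies pointwise between $\gamma_+$ and $\gamma_-$, so $\|\tilde\gamma-\gamma_+\|_+\le(e^{4\delta}-1)^{1/2}$.
The same bounds hold with the two signs exchanged.
Setting $I_\pm=\int(\xi_i\cdot V)^2\gamma_\pm\,dz$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{A3}
e_i^2\le9\,(e^{4\delta}-1)\min(I_+,I_-)=\frac{4\eps^2}{\lambda}\min(I_+,I_-).
\end{equation}

Since $pq\le1/4$ and $\min(I_+,I_-)\le pI_++qI_-=\E[(\xi_i\cdot V)^2|\sigma_{-i}]$,
\[
\sum_i\E[p_iq_i\,e_i^2]\le\frac{\eps^2}\lambda\,\E\sum_i(\xi_i\cdot V)^2\le\eps^2\,\E|V|^2 .
\]
One more application of the Cauchy--Schwarz inequality proves (\ref{R1}).
All three terms of (\ref{inter}) are now continuous in $F\in H^1(\nu)$, so the identity extends from $C_c^\infty$ to this space.

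For (\ref{R2}), let $f_\pm$ be the values of $f$ at $\sigma_i=\pm1$.
The logarithmic mean is at most the arithmetic mean, that is,
$(\Delta_if)^2\le\frac12(f_++f_-)\,\Delta_if\,\Delta_i\log f$.
Hence
\[
\cR(f,V)^2\le\cE(f,\log f)\sum_i\E\Big[p_iq_i\,\frac{f_++f_-}2\,e_i^2\Big].
\]
By (\ref{A3}), the quantity in square brackets is at most
\[
\frac{2\eps^2}\lambda\,(pf_+I_++qf_-I_-)=\frac{2\eps^2}\lambda\,\E\big[f\,(\xi_i\cdot V)^2\,\big|\,\sigma_{-i}\big].
\]
The sum is therefore at most $2\eps^2\,\E[f|V|^2]=2\eps^2\int|V|^2K^*f\,d\nu$.

\section*{Appendix 2}

In this appendix we prove Lemma \ref{lem:smooth}.
The estimates are made at fixed $\sigma$, so the law of $\sigma$ plays no role.
Put $f=KF$, let $\sigma^i$ be $\sigma$ with the $i$-th spin reversed, and define
\[
v_i=-2\sigma_i\xi_i,\qquad \ell_i(g)=\exp\big(v_i\cdot g-|v_i|^2/2\big).
\]
Then $\E_g\ell_i=1$, $\E_g\ell_i\ell_j=e^{v_i\cdot v_j}$ and $f(\sigma^i)=\E_g[F(x(\sigma)+g)\,\ell_i(g)]$.

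Schur's inequality states that the entrywise product of two positive semidefinite matrices $A$ and $A'$ has norm at most $\|A\|\max_iA'_{ii}$.
Thus the matrix with entries $(v_i\cdot v_j)^n$ has norm at most $4\lambda(4\delta)^{n-1}$.
Summing the exponential series gives
\begin{equation}\label{B1}
\big\|(e^{v_i\cdot v_j}-1)_{ij}\big\|\le4\Lambda,\qquad
\big\|(v_i\cdot v_j\;e^{v_i\cdot v_j})_{ij}\big\|\le4\lambda e^{4\delta}.
\end{equation}
The first matrix is the covariance matrix of the $\ell_i$, and $f(\sigma^i)-f(\sigma)$ is the covariance of $F$ with $\ell_i$.
Therefore $\sum_i(f(\sigma^i)-f(\sigma))^2\le4\Lambda\Var(F|\sigma)$, and (\ref{S1}) follows from $p_iq_i\le1/4$.

For (\ref{S2}), let $u_i$ be the positive part of $\log f(\sigma)-\log f(\sigma^i)$, and let $w_i=1-e^{-u_i}\in[0,1]$.
On each edge of the cube, we bound $p_iq_i$ by the conditional probability of the endpoint where $f$ is larger.
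This gives
\begin{equation}\label{B2}
\cE(f,\log f)\le\E\Big[f(\sigma)\sum_iw_iu_i\Big].
\end{equation}
Let $g'$ have density $F(x(\sigma)+\cdot)/f(\sigma)$ with respect to the law of $g$.
Its relative entropy is $Q=\Ent(F|\sigma)/f(\sigma)$.
By Talagrand's transportation inequality \cite{tal}, the two vectors can be coupled so that $\E|g-g'|^2\le2Q$.
In the rest of this appendix, expectations refer to this coupling.

We have $\E\ell_i(g')=f(\sigma^i)/f(\sigma)$, so $w_i$ is the positive part of $\E\ell_i(g)-\E\ell_i(g')$.
The function $\psi=\sum_iw_i\ell_i$ is convex.
Hence, using the second bound in (\ref{B1}),
\[
|w|^2=\E[\psi(g)-\psi(g')]\le\E[\nabla\psi(g)\cdot(g-g')]\le(4\lambda e^{4\delta})^{1/2}\,|w|\,(2Q)^{1/2}.
\]
Thus $|w|^2\le8\lambda e^{4\delta}Q$.

Next, Jensen's inequality applied to $\E\ell_i(g')$ gives $u_i\le2\delta+|v_i\cdot\E g'|$.
Since $|\E g'|^2\le2Q$, we also have $\sum_i(v_i\cdot\E g')^2\le8\lambda Q$.
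Finally $u_i\le(1+u_i)w_i$, because $(1+u)e^{-u}\le1$.
Combining these facts with $w_i\le1$,
\[
\sum_iw_iu_i\le(1+2\delta)|w|^2+\sum_iw_i\,|v_i\cdot\E g'|
\le8\lambda\big[(1+2\delta)e^{4\delta}+e^{2\delta}\big]Q\le\Gamma Q .
\]
Substitution into (\ref{B2}) proves (\ref{S2}).

\section*{Appendix 3}

In this appendix we test the dependence on $\delta$ and $\lambda$ on two examples, both with $P=1$ and $h=0$.

First take $N=1$ and $\xi_1=\sqrt\delta$, so that $\lambda=\delta$ and $a_1=1$.
Testing with $F=z$ gives $b_1\le1/(1+\delta)$, so the rates are not exactly equal.
In the notation of Appendix 1,
\[
c_1(\infty)=\E[1-m_1^2]=\int\frac{2\gamma_+\gamma_-}{\gamma_++\gamma_-}\,dz\le\int\sqrt{\gamma_+\gamma_-}\,dz=e^{-\delta/2}.
\]
Testing with $F=m_1$ then gives $b_1\le\delta/(e^{\delta/2}-1)$.
The factors in Theorems \ref{th:spec} and \ref{th:par} must therefore be exponentially large in $\delta$ in this example.

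Now take the Curie--Weiss weights $\xi_i=\sqrt{\lambda/N}$, with $\lambda\ge2$ fixed and $N\to\infty$ along odd integers.
Below, $C$ denotes universal constants, and $N$ is large in terms of $\lambda$.
The hidden density is $\nu(z)=\nu(0)e^{-U(z)}$, where
\[
U(z)=Nu(z/\sqrt N),\qquad u(y)=y^2/2-\log\cosh(\sqrt\lambda\,y),
\]
and $\nu(0)\to0$.
Moreover $\pi(\sigma,z)=\nu(0)\,2^{-N}e^{-z^2/2+zx(\sigma)}$.
Testing $1-KK^*$ with $f=\sign x(\sigma)$ and using the central limit theorem, we obtain
\[
c_1(\infty)\le\E(f-\sign z)^2\le4\nu(0)\,2^{-N}\sum_\sigma\min\Big(2,\frac1{|x(\sigma)|}\Big)\le C\,\nu(0)\,\frac{\log\lambda}{\sqrt\lambda}.
\]

For the even density $\nu$, Muckenhoupt's criterion \cite{bgl} gives
\[
\frac1{b_1}\le4\sup_{r>0}\ \nu([r,\infty))\int_0^r\frac{dz}{\nu(z)}.
\]
Let $y_*$ be the positive minimizer of $u$, and put $z_*=\sqrt N y_*$.
On $(0,y_*]$ the ratio $u(y)/y^2$ is bounded above by a negative constant.
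By dominated convergence, $\int_0^{z_*}e^{U}dz\to\sqrt{\pi/(2(\lambda-1))}$.
Beyond $z_*$ the function $U$ is increasing and $U''\ge u''(y_*)>0$.
For $r>z_*$, both $\int_r^\infty e^{U(r)-U(z)}dz$ and $\int_{z_*}^re^{U(z)-U(r)}dz$ are then bounded uniformly in $r$ and $N$.
It follows that $b_1\ge\nu(0)\sqrt\lambda/C$.

Here $\eps\to0$, so $a_1/b_1\to1$ by Theorem \ref{th:spec}, and therefore
\[
\liminf_{N\to\infty}\ \frac{a_1}{c_1(\infty)}\ \ge\ \frac{\lambda}{C\log\lambda}.
\]
Theorem \ref{th:par} bounds the same ratio from above by $1+\lambda+o(1)$.

\end{document}
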